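# Optimal rates for nonlinear functional regression by functional networks from discrete and noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Fan, Song, Zhou and Suykens proved approximation and learning bounds for functional networks with kernel embedding, for $\lambda$-Hölder functionals of inputs with smoothness $\alpha$ in $d$ variables. We determine the optimal error up to constant factors, jointly in the number $M$ of parameters, the number $m$ of training functions and the number $n$ of points at which each is observed. Three ReLU layers achieve the approximation error $(\log M)^{-\alpha\lambda/d}$, and no depth or kernel does better. We then find the minimax risk for exact observations, for Gaussian noise, and for unknown noise of bounded variance. The rate for fully observed inputs is attainable if and only if $n\gtrsim\log m$ without noise, and if and only if $n\gtrsim(\log m)^{1+2\alpha/d}$ with noise. Below the latter threshold the risk takes different forms for $\alpha<d$, $\alpha=d$ and $\alpha>d$. All iterated logarithms in our bounds are sharp.

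## 1 Introduction

In functional regression, a response is predicted from a random function. The training functions are not seen whole: each of the $m$ functions is recorded at $n$ points, usually with error. A trained network is therefore limited by $m$, by $n$, and by its number $M$ of nonzero parameters.

Shi, Fan, Song, Zhou and Suykens [1] studied this problem for a network that smooths its input with a kernel, projects it on eigenfunctions, and applies ReLU layers. Their main theorem approximates $\lambda$-Hölder functionals on a Besov ball with error
$$O\big((\log M)^{-\alpha\lambda/d}(\log\log M)^{(1+1/d)\alpha\lambda}\big),\tag{1.1}$$
using depth $O((\log M/\log\log M)^2)$. For Sobolev inputs they deduce a risk bound equal to the square of (1.1), with $m$ in place of $M$, when $n\gtrsim(\log m)^d\log\log m$. They give no lower bounds, and noisy inputs appear only in their experiments. Other architectures achieve the approximation rate $(\log M/\log\log M)^{-\alpha\lambda/d}$ [2, 3]. For fully observed inputs, Meister [4] found the minimax risk $(\log m)^{-2\alpha\lambda/d}$.

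These results do not determine what is lost through discretization and noise. This paper does, with the following contributions.

1. We remove the factor $\log\log M$ from (1.1), using the same kernels and constant depth, and prove a matching lower bound (Theorem 1).
2. For exact observations, we determine the minimax risk as a function of $(M,m,n)$ (Theorem 2).
3. Our principal result determines this risk for noisy observations, for all $\alpha,d,M,m,n$ (Theorem 3). It shows that a functional can be learned at a resolution much finer than that at which any single training function can be recovered.

Section 2 describes the network. Sections 3 and 4 state the approximation and generalization results, and Section 5 compares them with earlier work. The proofs are in the Appendix.

## 2 Architecture of the Functional Network

Fix $\alpha>0$, $d\in\mathbb N$, $q\in[1,\infty]$ and $\lambda\in(0,1]$. Put
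$$s=\alpha/d,\qquad r=\lfloor\alpha\rfloor+1,\qquad \theta=3/2-1/q,\qquad N_j=2^{jd}.$$
We consider two settings. In the first, $\Omega=\mathbb R^d$ and $\mu$ has density $(\beta/\sqrt\pi)^de^{-\beta^2|x|^2}$, as in the proof of [1, Theorem 1]. In the second, $\Omega=[0,1]^d$ and $\mu$ is Lebesgue measure. We write $\|\cdot\|$ for the norm of $L_2(\mu)$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,d,q,\lambda,\beta$ and the noise level $\sigma$ introduced below.

**Definition 1** (functional net, after [1]). Let $k_\gamma(x,t)=e^{-|x-t|^2/\gamma^2}$ and
$$K=\sum_{j=1}^r\binom rj(-1)^{1-j}(\pi j^2\gamma^2)^{-d/2}k_{j\gamma},\qquad L_Kf=\int_\Omega K(\cdot,t)f(t)\,dt.$$
Let $\phi_1,\phi_2,\dots$ be the orthonormal eigenfunctions of $k_\gamma$ in $L_2(\mu)$, ordered by decreasing eigenvalue. A functional net of depth $J$ consists of the first layer $\Phi f=(\langle L_Kf,\phi_i\rangle)_{i\le d_1}$, then $J-1$ ReLU layers, then a linear output. Its size is its number of nonzero weights and biases.

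Let $\omega_r$ be the $r$-th modulus of smoothness in $L_2(\Omega)$. The input class $\mathcal F$ is the unit ball of $B^\alpha_{2,q}(\Omega)$, with norm
$$\|f\|_{L_2(\Omega)}+\big\|(2^{j\alpha}\omega_r(f,2^{-j}))_{j\ge0}\big\|_{\ell_q}.$$
The target class is
$$\mathcal H=\{F:L_2(\mu)\to[-1,1]\ :\ |F(f)-F(f')|\le\|f-f'\|^\lambda\}.$$
By McShane's extension and truncation, a functional with these two properties on a subset extends to a member of $\mathcal H$. Other radii, bounds and Hölder constants affect only the constants in our results.

The case $q=\infty$ contains the input classes of [1, Theorem 1], and $q=2$ contains those of [1, Theorems 2 and 6]. Our lower bounds use finite sets of uniformly bounded $C^r$ functions supported in $(0,1)^d$. They therefore hold also under the boundary and $L_\infty$ conditions of [1].

## 3 Approximation Results

**Theorem 1.** *Let $M\ge3$, in either setting of Section 2.*

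*(a) There are $\gamma$ and $d_1$ such that, for every $F\in\mathcal H$, some functional net $F_{NN}$ of depth $4$ and size at most $M$ satisfies*
$$\sup_{f\in\mathcal F}|F(f)-F_{NN}(f)|\le C(\log M)^{-s\lambda}.$$

*(b) There are $F\in\mathcal H$ and a finitely supported probability measure $\pi$ on $\mathcal F$ such that every net of size at most $M$ satisfies*
$$\|F-F_{NN}\|_{L_2(\pi)}\ge c(\log M)^{-s\lambda}.$$
*Here the depth and weights are unrestricted, and $\Phi$ may be any linear map.*

Part (a) needs no boundary condition on the cube. It thus also provides, for cubes, the extension to Besov spaces on domains asked for in [1, Section 3.1].

## 4 Generalization Analysis

### 4.1 Problem setting and notation

Let $\Omega=[0,1]^d$, $m\ge3$ and $n\ge1$. The pairs $(f_i,y_i)$, $i\le m$, are drawn independently from an unknown law $\rho$ on $\mathcal F\times[-1,1]$. We assume only that $F_\rho(f)=E[y\mid f]$ has a version in $\mathcal H$.

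We observe $y_i$ and $(t_{i,l},z_{i,l})_{l\le n}$, independently over $i$. Given $(f_i,y_i)$, these $n$ pairs are i.i.d., $t_{i,l}$ is uniform on $\Omega$, and the conditional law of $z_{i,l}$ depends only on $f_i(t_{i,l})$. There are three models.

- **(N0)** $z_{i,l}=f_i(t_{i,l})$.
- **(N1)** $z_{i,l}\sim N(f_i(t_{i,l}),\sigma^2)$, with $\sigma>0$ known.
- **(N2)** The conditional law is unknown, with mean $f_i(t_{i,l})$ and variance at most a given $\sigma^2>0$.

As in [1], the loss is measured in the norm $\|\cdot\|_\rho$ of $L_2$ for the law of $f$, so the test function is fully known. For model (N$k$) define
$$\mathcal R_k(M,m,n)=\inf_{\widehat F}\ \sup\ E\|\widehat F-F_\rho\|_\rho^2.$$
The supremum is over $\rho$ and, in (N2), over the noise law. The infimum is over possibly randomized estimators whose values are nets of size at most $M$. The value $M=\infty$ means that all estimators are allowed.

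### 4.2 A two-stage oracle inequality

For $\epsilon\in(0,1]$, put $D=\epsilon^{-1/s}$ and let $h$ be the largest integer with $N_h\le D$. Lemma 2 provides a finite set $\mathcal G_\epsilon\subset\mathcal H$ that approximates every member of $\mathcal H$ within $3\epsilon^\lambda$ on $\mathcal F$. Our estimators select $\widehat G\in\mathcal G_\epsilon$ and return the net that Theorem 1(a) assigns to $\widehat G$.

The selection uses a surrogate input $U$, which need not be observable.

**Proposition 1.** *Let $(f,y)\sim\rho$, and let $U\in L_2(\Omega)$ be conditionally independent of $y$ given $f$. Let $S$ be a Borel set with $P(U\in S\mid f)\ge1/2$, and put $\mathcal E_S(G)=E[(G(U)-y)^2\mathbf 1_S(U)]$. If $\widehat G$ minimizes a data-dependent criterion $\widehat{\mathcal E}$ over $\mathcal G_\epsilon$, then*
$$E\|\widehat G-F_\rho\|_\rho^2\le C\big(\epsilon^2+E\|U-f\|^2\big)^\lambda+8E\max_{G\in\mathcal G_\epsilon}|\widehat{\mathcal E}(G)-\mathcal E_S(G)|.$$

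With noise, we estimate $\mathcal E_S$ by deconvolution, sharing the observations among spatial scales. An *allocation* at accuracy $\epsilon$ consists of:

- weights $w_0,\dots,w_h\in(0,1]$ with $\sum w_j^2\le4$;
- a partition of $\{0,\dots,h\}$ into groups $I$;
- numbers $\nu_I>0$ and $\ell_I\ge H+a_I$.

Here, with $1/q+1/q'=1$,
$$H=\sum_{j\le h}N_j\log\frac e{w_j},\qquad a_I=\frac1\epsilon\Big\|\Big(\frac{N_j^{1-s}}{w_j}\Big)_{j\in I}\Big\|_{\ell_{q'}},\qquad b_I=\frac1\epsilon\sum_{j\in I}\frac{N_j}{w_j}.$$
Up to constants, $\ell_I$ is a polynomial degree and $\nu_I$ is the number of points spent on the scales in $I$. The *cost* of the allocation is
$$\mathcal C=H+\sum_I\ell_I\log\Big(1+\frac{b_I^2}{\nu_I\ell_I}\Big).$$

**Proposition 2.** *There is a constant $C_*$ such that, given an allocation, some estimator $\widehat G\in\mathcal G_\epsilon$ has risk at most $C\epsilon^{2\lambda}$ in each of the following cases.*

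*(a) Model (N2) holds, $\nu_I\ge\ell_I$ for all $I$, $n\ge C_*\sum_I\nu_I$, and $\log m\ge C_*\mathcal C$.*

*(b) Model (N1) holds, $s\ge1$, all $\nu_I$ equal some $\nu\ge D$, $n\ge C_*\nu$, and $\log m\ge C_*(\mathcal C+\nu)$.*

### 4.3 Optimal generalization error

Write $\Lambda=\log m$. The next two theorems hold uniformly over $3\le M\le\infty$, $m\ge3$ and $n\ge1$.

**Theorem 2** (exact observations).
$$\mathcal R_0(M,m,n)\asymp\big((\log M)^{-s}+n^{-s}+\Lambda^{-s}\big)^{2\lambda}.$$

Compared with [1, Theorem 6], this removes the factor $\log\log m$ from the risk and lowers the required $n$ to order $\log m$. The estimator also uses point values only, whereas the quadrature weights in that theorem are defined through integrals of $f_i$.

For the noisy models put $\Gamma=\log(e+\Lambda^{2s+1}/n)$ and
$$\delta=\begin{cases}(\Gamma/\Lambda)^s,&s<1,\\ \Gamma^{\theta+1}/\Lambda,&s=1,\\ \Lambda^{-s}+\Lambda^{-1}\log\big(1+(\Lambda/n)^{\frac{s-1}{2s}}\big),&s>1,\end{cases}\qquad
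\tau=\begin{cases}n^{-s},&s<1,\\ (\log en)^\theta/n,&s=1,\\ 1/n,&s>1.\end{cases}$$

**Theorem 3** (noisy observations).
$$\mathcal R_1(M,m,n)\asymp\big((\log M)^{-s}+n^{-s}+\delta\big)^{2\lambda},$$
$$\mathcal R_2(M,m,n)\asymp\big((\log M)^{-s}+\tau+\delta\big)^{2\lambda}.$$

The formulas have the following consequences when $\log M\gtrsim\log m$.

- The rate $(\log m)^{-2s\lambda}$ holds if and only if $n\gtrsim\log m$ in (N0). In (N1) and (N2) it holds if and only if $n\gtrsim(\log m)^{2s+1}$.
- Noise makes an iterated logarithm unavoidable. If $\alpha<d$ and $\log m\le n\le(\log m)^{2s+1-c}$, the risk has order $(\log\log m/\log m)^{2s\lambda}$. For Sobolev inputs with $\alpha=d$, the order in the same range is $((\log\log m)^2/\log m)^{2\lambda}$.
- A single function can be recovered from $n$ noisy values only to accuracy $n^{-s/(2s+1)}$. For large $m$, the functional is nevertheless learned at resolution $n^{-s}$ under Gaussian noise. The same holds under unknown noise exactly when $\alpha<d$.

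## 5 Related Work and Summary

Mhaskar and Hahm [2] proved a lower bound of order $(\log M)^{-s\lambda}$ for continuously selected parameters. Lanthaler [6] proved lower bounds for Lipschitz operators in terms of bits. The recent upper bounds in [5] exploit sparsity of the inputs and contain powers of $\log\log M$. Theorem 1(a) rests on metric entropy, as does the statistical analysis in [4]. Theorem 1(b) uses the VC-dimension method, as in [21].

The minimax results in [4, 7, 8] assume fully observed inputs, and [7, 8] fix a product input law. The term $\Lambda^{-s}$ in Theorem 2, and the argument for its lower bound, are essentially Meister's. Transitions between sparse and dense sampling are known for mean estimation [9] and functional linear regression [10].

The closest analogue of Theorem 3 is one-dimensional. The law of the biases of $m$ coins, each tossed $n$ times, can be estimated at rate $1/n+1/\sqrt{n\log m}$ over a wide range of $n$ [11, 12]. This is the formal limit of $\tau+\delta$ as $s\to\infty$. We know of no earlier matching bounds for general Hölder functionals of discretely and noisily observed inputs.

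Several tools are borrowed:

- deconvolution kernels and deconvolved least squares [13, 14];
- unbiased estimation of polynomial approximants, and lower bounds by moment matching [15, 16];
- multilevel Monte Carlo reconstruction [17, 18];
- secret sharing by cosets of linear codes [19, 20].

What we add is the allocation across scales in Proposition 2 and the matching multiscale construction in Lemma 6.

| Observations | Order of the minimax risk | Order of $n$ needed for $\Lambda^{-2s\lambda}$ |
|---|---|---|
| exact | $((\log M)^{-s}+n^{-s}+\Lambda^{-s})^{2\lambda}$ | $\Lambda$ |
| Gaussian noise | $((\log M)^{-s}+n^{-s}+\delta)^{2\lambda}$ | $\Lambda^{2s+1}$ |
| unknown noise | $((\log M)^{-s}+\tau+\delta)^{2\lambda}$ | $\Lambda^{2s+1}$ |

Our estimators use the smoothness parameters and search a large finite class. We do not claim that they are computationally efficient, or that the training algorithm of [1] attains these rates.

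# Appendix

## A Proofs of the Main Results

The lemmas are stated in Appendix B. On the cube, let $V_j$ be the space of functions that are polynomials of coordinate degree less than $r$ on each dyadic cube of side $2^{-j}$. Let $P_j$ be the orthogonal projection onto $V_j$, let $Q_j=P_j-P_{j-1}$ with $P_{-1}=0$, and let $W_j$ be the range of $Q_j$.

For $j\ge1$, $W_j$ is a sum of rescaled copies of $W_1$ with disjoint supports. Hence $\dim W_j\asymp N_j$, and $W_j$ has an orthonormal basis $(e_{j,k})_k$ with
$$\Big\|\sum_kx_ke_{j,k}\Big\|_\infty\le CN_j^{1/2}\max_k|x_k|.\tag{A.1}$$

### A.1 Proof of Theorem 1

**(a)** Let $\epsilon\in(0,1]$. Take $\Phi$ from Lemma 3, so that $|\Phi f-\Phi f'|$ and $\|f-f'\|$ differ by at most $2\epsilon$ on $\mathcal F$. Take the $\epsilon$-cover $f^{(1)},\dots,f^{(\mathcal N)}$ from Lemma 2 and put $x_k=\Phi f^{(k)}$. Let $v_{kl}$ be the unit vector in the direction $x_l-x_k$, or $0$ if $x_l=x_k$. With $R=\lceil1/\epsilon\rceil$, define
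$$B_k(x)=\Big(1-\epsilon^{-1}\sum_l\big(\langle x-x_k,v_{kl}\rangle-3\epsilon\big)_+\Big)_+,$$
$$F_{NN}(f)=1-\frac1R\sum_{p=1-R}^R\Big(1-\sum_{k:\,F(f^{(k)})\ge p/R}B_k(\Phi f)\Big)_+.$$
This net has three ReLU layers, with one constant unit supplying the leading $1$. Its size is $O(\mathcal N^2d_1+\mathcal NR)\le\exp(C\epsilon^{-1/s})$.

Let $f\in\mathcal F$ and $x=\Phi f$, and choose $l$ with $\|f-f^{(l)}\|\le\epsilon$. Then $|x-x_l|\le3\epsilon$, so $B_l(x)=1$. If $B_k(x)>0$, then
$$|x_l-x_k|=\langle x_l-x,v_{kl}\rangle+\langle x-x_k,v_{kl}\rangle<7\epsilon,$$
and hence $\|f-f^{(k)}\|<10\epsilon$.

The $p$-th summand lies in $[0,1]$. By the above, it equals $0$ when $p/R\le F(f)-\epsilon^\lambda$, and $1$ when $p/R>F(f)+(10\epsilon)^\lambda$. Therefore
$$|F_{NN}(f)-F(f)|\le(10\epsilon)^\lambda+1/R\le11\epsilon^\lambda.$$
Take $\epsilon=(C/\log M)^s$. If this exceeds $1$, the zero net suffices.

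**(b)** Choose $k=N_j\in[A\log M,2^dA\log M)$, with $A$ a large constant. Lemma 2 gives $\mathcal N\ge2^{0.7k}$ points of $\mathcal F$ in a $k$-dimensional space, at mutual distances at least $\eta=ck^{-s}$.

A net of size at most $M$ has at most $M$ ReLU units with a nonzero outgoing weight. On our $k$-dimensional space, absorb $\Phi$ into the next layer. The net is then an instance of one fixed architecture with $M$ units and an output, each connected to the $k$ inputs and to all earlier units. By Lemma 1(g), the signs of these nets have VC dimension $V\le C(M+k)^4$.

By Sauer's lemma they produce at most $(\mathcal N+1)^V$ patterns on our points. For large $A$ we have $(\mathcal N+1)^V2^{0.3\mathcal N}<2^{\mathcal N}$. By (B.1), some sign pattern therefore differs from each of these in at least $\mathcal N/20$ places. Let $F$ take the values $\pm\eta^\lambda/2$ according to that pattern, and let $\pi$ be uniform on the points. ∎

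### A.2 Proof of Proposition 1

Put $\mathcal A(G)=E[(G(U)-F_\rho(f))^2\mathbf 1_S(U)]$. Since $E[y\mid f,U]=F_\rho(f)$, the difference $\mathcal E_S(G)-\mathcal A(G)$ does not depend on $G$. Hence
$$\mathcal A(\widehat G)\le\min_{\mathcal G_\epsilon}\mathcal A+2\max_{\mathcal G_\epsilon}|\widehat{\mathcal E}-\mathcal E_S|.$$
Let $\eta=(E\|U-f\|^2)^\lambda$. Jensen's inequality gives $E|G(U)-G(f)|^2\le\eta$ for $G\in\mathcal H$. It follows that $\min_{\mathcal G_\epsilon}\mathcal A\le2\eta+18\epsilon^{2\lambda}$. It also follows that, for every $G\in\mathcal H$,
$$\tfrac12\|G-F_\rho\|_\rho^2\le E[(G(f)-F_\rho(f))^2\mathbf 1_S(U)]\le2\mathcal A(G)+2\eta.$$
Combining the three bounds proves the claim. ∎

### A.3 Proof of Proposition 2

Steps 1–3 prove (a), and Step 4 adapts them to (b).

**Step 1: the surrogate input.** Put $X=P_hf$. By Lemma 1(b),
$$\|X-f\|\le C\epsilon,\qquad\big\|(N_j^s\|Q_jX\|)_{j\le h}\big\|_{\ell_q}\le C.\tag{A.2}$$
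Let $\xi_{j,k}$ be independent of each other and of all other variables, with density proportional to $(\sin(u/4)/u)^4$. This law has finite variance, and its characteristic function vanishes outside $[-1,1]$. Define
$$R_j=\frac{N_j^{1/2}}{w_j\epsilon},\qquad\zeta=\sum_{j\le h}\sum_k\frac{\xi_{j,k}}{R_j}e_{j,k},\qquad U=X+\zeta.$$
Then $E\|\zeta\|^2\lesssim\epsilon^2\sum w_j^2\lesssim\epsilon^2$, so $E\|U-f\|^2\lesssim\epsilon^2$. Let
$$S=\{u\in V_h:\|Q_ju\|\le C_1N_j^{-s}\text{ for all }j\le h\}.$$
Since $N_j^{-s}\ge\epsilon$ for $j\le h$, Markov's inequality gives $P(U\in S\mid f)\ge1/2$ for large $C_1$.

The characteristic function $\chi$ of $\zeta$ is supported in the box $\mathcal B=\{\omega\in V_h:|\langle\omega,e_{j,k}\rangle|\le R_j\}$. Given $X$, the density of $U$ is therefore
$$p_X(u)=(2\pi)^{-\dim V_h}\int_{\mathcal B}\chi(\omega)\,e^{\mathrm i\langle\omega,X\rangle}e^{-\mathrm i\langle\omega,u\rangle}\,d\omega.\tag{A.3}$$
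A ball of radius $\varrho$ in dimension $k$ has volume at most $(C\varrho/\sqrt k)^k$. Also $\sum_{j\le h}N_j\log(D/N_j)\lesssim N_h\le H$. Thus
$$\operatorname{vol}(S)\operatorname{vol}(\mathcal B)\le\prod_{j\le h}\big(C(D/N_j)^s/w_j\big)^{\dim W_j}\le e^{C_2H}.\tag{A.4}$$

**Step 2: estimating $e^{\mathrm i\langle\omega,X\rangle}$ from one function.** For $\omega\in\mathcal B$ put $\omega_I=\sum_{j\in I}Q_j\omega$. By (A.1), $\|Q_j\omega\|_\infty\le CN_j/(w_j\epsilon)$. With (A.2) and Hölder's inequality, this gives
$$\|\omega_I\|_\infty\le Cb_I,\qquad|\langle\omega_I,X\rangle|\le Ca_I.$$

Let $A$ be a large constant. Assign disjoint sets of $n_I=\lceil A\nu_I\rceil$ observations to the groups, which is possible if $C_*\ge2A$. Given $(f,y)$, the variables $Y_l=\omega_I(t_l)z_l$ in group $I$ are i.i.d., with mean $\langle\omega_I,X\rangle$ and variance at most $Cb_I^2$.

Apply Lemma 4 to them with degree $p_I=\lceil A\ell_I\rceil\le n_I$. Let $T(\omega)$ be the product over $I$ of the resulting estimators. The factors are conditionally independent, each has bias at most $2^{-AH}$, and there are at most $h+1\le H$ of them. Using $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$, we obtain, conditionally on $(f,y)$,
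$$|ET(\omega)-e^{\mathrm i\langle\omega,X\rangle}|\le2^{(1-A)H},\qquad E|T(\omega)|^2\le e^{CA\mathcal C}.\tag{A.5}$$

**Step 3: the criterion.** Let $T_i$ be this estimator for the $i$-th function. Define $\widehat p_i$ by replacing $e^{\mathrm i\langle\omega,X\rangle}$ with $T_i(\omega)$ in (A.3) and taking the real part. Put
$$\widehat{\mathcal E}(G)=\frac1m\sum_{i=1}^m\int_S(G(u)-y_i)^2\,\widehat p_i(u)\,du.$$
We compare this with $\mathcal E_S(G)=E\int_S(G(u)-y)^2p_X(u)\,du$. Expanding the square and using $|G|,|\chi|\le1$ gives, for every $G\in\mathcal G_\epsilon$,
$$|\widehat{\mathcal E}(G)-\mathcal E_S(G)|\le\operatorname{vol}(S)\sum_{k=0}^2\binom2k\int_{\mathcal B}\Big|\frac1m\sum_iy_i^kT_i(\omega)-E\big[y^ke^{\mathrm i\langle\omega,X\rangle}\big]\Big|\,d\omega.$$
The right side does not involve $G$. By (A.4) and (A.5), its expectation is at most
$$4e^{C_2H}\big(2^{(1-A)H}+m^{-1/2}e^{CA\mathcal C}\big).$$
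Choose $A$ and then $C_*$ so large that this is at most $8e^{-H}$. Since $H\ge2^{-d}\epsilon^{-1/s}$, we have $e^{-H}\lesssim\epsilon^{2\lambda}$. Proposition 1 now gives (a).

**Step 4: Gaussian noise.** Let $h'\ge h$ be maximal with $N_{h'}\le\nu$, and put $k=\dim V_{h'}\le n$. In the unit cube, fix $r^d$ small disjoint congruent boxes around an interior tensor grid. Take them so small that polynomial interpolation at one point from each box is unique and uniformly bounded. Copying them into all dyadic cubes of level $h'$ gives $k$ boxes of volume $c/k$.

Call a function *usable* if its first $k$ points lie one in each box. This event is independent of $(f,y)$ and has probability
$$k!(c/k)^k\ge e^{-C\nu}\ge m^{-1/4}$$
for large $C_*$. By Chebyshev's inequality, at least $\lceil\sqrt m\rceil$ functions are usable, except with probability $O(m^{-1/2})$. The exceptional event contributes $O(e^{-H})$ to the risk. Otherwise keep the first $\lceil\sqrt m\rceil$ usable functions. They form an i.i.d. sample with $(f,y)\sim\rho$.

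For a usable function, let $X',Z'\in V_{h'}$ interpolate the values $f(t_l)$ and $z_l$ respectively. For a dyadic cube $\Delta$ of level $h'$ and $j>h'$, we have $\|Q_jf\|_{L_\infty(\Delta)}\lesssim N_j^{1/2}\|Q_jf\|_{L_2(\Delta)}$. Since $s\ge1$, Minkowski's inequality gives, almost surely,
$$\|X'-P_{h'}f\|\lesssim\Big(N_{h'}^{-1}\sum_\Delta\|f-P_{h'}f\|_{L_\infty(\Delta)}^2\Big)^{1/2}\lesssim N_{h'}^{-1/2}\sum_{j>h'}N_j^{1/2-s}\lesssim\epsilon.$$
As $\epsilon\sum_{j\le h}N_j^s\lesssim1$, the element $X=P_hX'$ satisfies (A.2). It is also conditionally independent of $y$ given $f$.

The interpolation map $\mathbb R^k\to V_{h'}$ has norm $O(\nu^{-1/2})$. Given $f$, $y$ and the points, $P_hZ'-X$ is thus centered Gaussian, with a known covariance at most $v\,\mathrm{Id}$, where $v=C/\nu$. Adding an independent Gaussian vector produces $Z\sim N(X,v\,\mathrm{Id})$.

For each group $I$, generate independent vectors $\Xi_1,\dots,\Xi_{p_I}\sim N(0,p_Iv\,\mathrm{Id})$ with average $\bar\Xi$, and put
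$$Y_l=\langle\omega_I,Z+\Xi_l-\bar\Xi\rangle.$$
Given $(f,y,X)$, these variables are jointly Gaussian and uncorrelated, both within and across groups. In group $I$ they have mean $\langle\omega_I,X\rangle$ and variance $p_Iv\|\omega_I\|^2\le Cp_Ib_I^2/\nu$. Lemma 4, with sample size and degree both $p_I$, again yields (A.5). Steps 1 and 3 then apply to the retained functions. ∎

### A.4 Proof of Theorem 2

In Theorems 2 and 3, Theorem 1(a) accounts for the term $(\log M)^{-s}$ in the upper bound. Theorem 1(b), with $y=F(f)$, gives that term in the lower bound. It remains to bound the risk of $\widehat G$ from above, and the risk of arbitrary estimators from below.

**Upper bound.** Take $D=c\min(n,\Lambda)$ with $c$ small. The bound is trivial if $D<1$. The kernel $\Pi_j$ of $P_j$ satisfies $\|\Pi_j(\cdot,t)\|^2\le C_3N_j$. Start from $U_{-1}=0$. At step $j$, use $n_j=\lceil2\cdot4^\alpha C_3N_j\rceil$ new points to form
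$$U_j=U_{j-1}+\frac1{n_j}\sum_l\big(f(t_l)-U_{j-1}(t_l)\big)\Pi_j(\cdot,t_l).$$
Given $f$ and $U_{j-1}$, the mean of $U_j$ is $P_jf$. Therefore
$$E\|f-U_j\|^2\le C4^{-j\alpha}+\tfrac124^{-\alpha}E\|f-U_{j-1}\|^2.$$
By induction, $U=U_h$ satisfies $E\|U-f\|^2\lesssim\epsilon^2$. It uses $O(D)$ points, which is at most $n$ for small $c$.

Here $U$ is observable. Apply Proposition 1 with $S=L_2(\Omega)$ and the empirical squared loss of the pairs $(U,y)$. By Hoeffding's maximal inequality and Lemma 2, the last term there is at most $Ce^{CD}m^{-1/2}\lesssim m^{-1/4}\lesssim\epsilon^{2\lambda}$.

**Lower bounds.** The following two arguments apply in all three models.

*The term $\Lambda^{-s}$.* Lemma 2 gives at least $2m$ points of $\mathcal F$ at mutual distances at least $\eta\asymp\Lambda^{-s}$. Let $f$ be uniform on them and $y=F(f)$, where the values $F=\pm\eta^\lambda/2$ have independent fair signs. At least half of the points are not sampled, and their signs remain fair given the data. The Bayes risk is therefore at least $\eta^{2\lambda}/8$.

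*A two-point principle.* Let $\pi_0,\pi_1$ be finitely supported laws on $\mathcal F$ whose supports are at distance at least $\eta$. For $b\in\{0,1\}$, define $\rho_b$ by drawing a fair bit $a$, then $f\sim\pi_a$, and setting $y=(-1)^{a+b}\eta^\lambda/2$. Both laws are admissible and have the same input marginal. On its support, their regression functionals differ by $\eta^\lambda$ in absolute value.

Let $\mathsf P_a$ be the law of $(t_l,z_l)_{l\le n}$ when $f\sim\pi_a$. The two laws of the full data have total variation distance at most $m\operatorname{TV}(\mathsf P_0,\mathsf P_1)$. Le Cam's lemma gives
$$\operatorname{TV}(\mathsf P_0,\mathsf P_1)\le\frac1{2m}\quad\Longrightarrow\quad\text{minimax risk}\ge c\eta^{2\lambda}.\tag{A.6}$$

*The term $n^{-s}$.* Choose $N_j\in(20n,20\cdot2^dn]$. Let $\pi_a$ be the law of $cN_j^{-s-1/2}\sum_kb_k\psi_{j,k}$, where $\psi_{j,k}$ is from Lemma 1(c) and $b$ has the law $\kappa_a$ of Lemma 5(a). Any $n$ points meet fewer than $N_j/20$ of the supports, so $\mathsf P_0=\mathsf P_1$. The supports of $\pi_0$ and $\pi_1$ are at distance $\gtrsim n^{-s}$, and (A.6) applies. ∎

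### A.5 Proof of Theorem 3: upper bounds

Let $\varepsilon$ denote $\tau+\delta$ or $n^{-s}+\delta$, according to the model, regarded as a function of real $\Lambda,n\ge1$. Assuming $\varepsilon<1$, we construct an allocation at accuracy $\epsilon\lesssim\varepsilon$ for which Proposition 2 requires $O(n)$ points and a logarithmic sample size $O(\Lambda)$.

This suffices. Apply the construction at $(c\Lambda,cn)$ for small $c$, which changes $\varepsilon$ by a bounded factor. If $c\Lambda<1$, $cn<1$ or $\varepsilon\ge1$, the claimed rate is bounded below and the zero net attains it.

**Model (N2), $s<1$.** Take $\epsilon=\varepsilon$, so that $D\le\min(n,\Lambda/\Gamma)$. Use one group and $w_j=1/(1+h-j)$. Geometric summation gives $H+a_I\lesssim D$ and $b_I\lesssim D^{s+1}$. With $\ell_I=CD$ and $\nu_I=Cn$,
$$\mathcal C\lesssim D\log(e+D^{2s+1}/n)\le D\Gamma\le\Lambda.$$

**Model (N2), $s\ge1$: the coarse scales.** Below we choose $D_*\in[1,D]$. Let $j_*$ be maximal with $N_{j_*}\le D_*$, and put $g=h-j_*+1\lesssim\log(eD/D_*)$. Use the group $I_0=\{0,\dots,j_*\}$ with $w_j=1/(1+j_*-j)$. Then $a_{I_0}\le b_{I_0}\lesssim D_*/\epsilon$. In both cases below we check that
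$$H\lesssim\min(n,\Lambda),\qquad D_*/\epsilon\le\min(n,\sqrt{n\Lambda}).\tag{A.7}$$
We may then take $\ell_{I_0}=\nu_{I_0}=Cn$. This group contributes at most $b_{I_0}^2/\nu_{I_0}\lesssim\Lambda$ to the cost.

**Model (N2), $s=1$.** Take $\epsilon=\varepsilon$ and $D_*=\min\{D,\max(1,\sqrt{n/\Lambda})\}$. Since $D=1/\epsilon\le\min(n,\Lambda)$, the second part of (A.7) holds. Moreover $D/D_*\le\max(1,\sqrt{\Lambda^3/n})$ and $D/D_*\le n$, so $g\lesssim\min(\Gamma,\log en)$. Hence
$$Dg^\theta\lesssim\min(n,\Lambda/\Gamma).$$
Put the levels above $j_*$, if any, in one group $I_1$ with $w_j=g^{-1/2}$. Then $H\lesssim D\log(eg)\lesssim Dg^\theta$, which completes (A.7). Also $a_{I_1}\le Dg^{1/2+1/q'}=Dg^\theta$ and $b_{I_1}\lesssim D^2g^{1/2}$.

Take $\ell_{I_1}=CDg^\theta$ and $\nu_{I_1}=C'n\ge\ell_{I_1}$. Since $b_{I_1}^2/\ell_{I_1}\lesssim(Dg^\theta)^3\lesssim\Lambda^3$, this group contributes $O(Dg^\theta\Gamma)=O(\Lambda)$.

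**Model (N2), $s>1$.** By decreasing $\Lambda$ to $n$, or $n$ to $\Lambda^{2s+1}$, arrange that $\Lambda\le n\le\Lambda^{2s+1}$. Put
$$D_*=(n/\Lambda)^{1/(2s)}\in[1,\Lambda],\qquad\epsilon=D_*^{1-s}/\Lambda.$$
In the two cases where a parameter was decreased, $\epsilon$ equals $1/n$ or $\Lambda^{-s}$. In all cases, therefore, $\epsilon\lesssim\varepsilon$ for the original parameters.

We have $D\ge D_*$, $D_*/\epsilon=\sqrt{n\Lambda}\le n$, and $D=\Lambda(D/D_*)^{1-s}$. The last identity gives $Dg^4\lesssim\Lambda$.

For $1\le i<g$ use the group $I_i=\{j_*+i\}$ with weight $1/(1+i)$. Then $H\lesssim Dg\lesssim\Lambda/g^3$, so (A.7) holds. Further,
$$a_{I_i}\lesssim\Lambda\,i\,2^{-id(s-1)}\lesssim\Lambda/i^3,\qquad b_{I_i}\lesssim i\,2^{id}\sqrt{n\Lambda}.$$
Take $\ell_{I_i}=C\Lambda/i^3$ and $\nu_{I_i}=Cn/i^3$. Then $\sum\nu_{I_i}\lesssim n$, and these groups contribute at most
$$C\Lambda\sum_{i\ge1}i^{-3}\log(1+Ci^84^{id})\lesssim\Lambda.$$

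**Model (N1).** This is a special case of (N2), so we are done whenever $\tau\lesssim n^{-s}+\delta$. That is immediate for $s<1$. It also holds for $s\ge1$ and $n\ge\Lambda$:

- If $s>1$, then $\delta\gtrsim\Lambda^{-1}(\Lambda/n)^{(s-1)/(2s)}\ge1/n$.
- If $s=1$, then $\log en\lesssim\Gamma$ for $n\le\Lambda^2$, and $\tau\lesssim n^{-1/2}\le1/\Lambda$ otherwise.

Now let $s\ge1$ and $n<\Lambda$. Use Proposition 2(b) with $\epsilon=n^{-s}+\delta$ and $\nu=n$, so that $D\le\nu\le\Lambda$.

If $s=1$, then $h+1\lesssim\log(e\Lambda)\asymp\Gamma$. Use one group, $w_j=(h+1)^{-1/2}$ and $\ell_I=CD(h+1)^\theta\lesssim\Lambda/\Gamma$. As before, $\ell_I\ge H+a_I$. Since $b_I\lesssim\Lambda^3$, we get $\mathcal C\lesssim\Lambda$.

If $s>1$, then $1/\epsilon\lesssim\Lambda/\log(e\Lambda/n)$. Use singleton groups, $w_j=1/(1+j)$ and $\ell_{\{j\}}=C\epsilon^{-1}(1+j)^{-3}$. This is an allocation because $a_{\{j\}}=\epsilon^{-1}(1+j)N_j^{1-s}$ and $H\lesssim D(h+1)\lesssim D^s(h+1)^{-3}$. Its cost satisfies
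$$\mathcal C\lesssim\epsilon^{-1}\sum_{j\ge0}(1+j)^{-3}\log\big(e+(\Lambda/n)(1+j)^54^{jd}\big)\lesssim\Lambda.\qquad∎$$

### A.6 Proof of Theorem 3: lower bounds

The terms $n^{-s}$ and $\Lambda^{-s}$ were obtained in A.4. For the others, take $\pi_0,\pi_1$ from Lemma 6 with parameters $j,g,\ell$. Their supports are separated by
$$\eta\asymp g^\theta N_j^{1-s}/\ell.$$
Besides Gaussian noise, we use *binary noise*: $z=\pm\sigma$ with probabilities $(1\pm f(t)/\sigma)/2$ when $|f(t)|\le\sigma$, and $z=f(t)$ otherwise. Both are allowed in (N2).

Let $\mathsf L_f$ be the likelihood ratio of $n$ observations of $f$ relative to those of the zero function. For Gaussian and binary noise respectively, the expectation of $\mathsf L_f\mathsf L_{f'}$ under the zero function is
$$\Psi(f,f')=\int_{\Omega^n}\exp\Big(\sigma^{-2}\sum_{l\le n}f(t_l)f'(t_l)\Big)dt,\qquad\Psi(f,f')=\big(1+\sigma^{-2}\langle f,f'\rangle\big)^n.$$
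With $\pi=\pi_0-\pi_1$, the Cauchy–Schwarz inequality gives $4\operatorname{TV}(\mathsf P_0,\mathsf P_1)^2\le\iint\Psi\,d\pi\,d\pi$.

Expand $\Psi$ into homogeneous polynomials in $f$. Terms of degree less than $\ell$ integrate to zero. For binary noise it follows that $\mathsf P_0=\mathsf P_1$ when $\ell>n$.

For Gaussian noise, the sup-norm bound in Lemma 6 shows that the term of degree $k$ has absolute value at most $(ne^{-2}N_j^{-2s})^k/k!$. Hence
$$\operatorname{TV}(\mathsf P_0,\mathsf P_1)^2\le\sum_{k\ge\ell}\Big(\frac n{e\ell N_j^{2s}}\Big)^k.$$
This is at most $2m^{-5}\le(2m)^{-2}$, so that (A.6) applies, provided
$$\ell N_j^{2s}\ge n\quad\text{and}\quad\ell\log(e\ell N_j^{2s}/n)\ge5\Lambda.\tag{A.8}$$

**The term $\delta$.** We use Gaussian noise. If $n>\Lambda^{2s+1}$, then $\delta\asymp\Lambda^{-s}$ and there is nothing to prove. Assume $n\le\Lambda^{2s+1}$.

For $s\le1$ put $\ell_0=A\Lambda/\Gamma$. Since $\Lambda^{2s+1}/n\ge e^\Gamma/4$, a sufficiently large constant $A\ge20$ gives
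$$\ell_0^{2s+1}/n\ge4^de^{\Gamma/2}.$$
In particular $\ell_0\ge e^{\Gamma/6}$. There are four cases.

- *$s<1$.* Take $g=1$ and $\ell=N_j\in[\ell_0,2^d\ell_0)$. Then (A.8) holds and $\eta\asymp(\Gamma/\Lambda)^s$.
- *$s=1$.* Take $\ell=\ell_0$. Let $j$ be maximal with $N_j\le\ell e^{-\Gamma/8}$, and $g$ maximal with $gN_{g-1}\le e^{\Gamma/8}$. Then $g\asymp\Gamma$, $gN_{j+g-1}\le\ell$ and $\ell N_j^2/n\ge e^{\Gamma/4}$. So (A.8) holds and $\eta\asymp\Gamma^{\theta+1}/\Lambda$.
- *$s>1$ and $n\ge\Lambda$.* Take $g=1$, $\ell=5\cdot2^d\Lambda$, and $j$ minimal with $N_j\ge(n/\Lambda)^{1/(2s)}$. Then $N_j\le\ell$, (A.8) holds, and $\eta\asymp\Lambda^{-1}(\Lambda/n)^{(s-1)/(2s)}$.
- *$s>1$ and $n<\Lambda$.* Put $x=e\Lambda/n$, and take $g=1$, $j=0$, $\ell=10\Lambda/\log x$. Then $\ell/n\ge\sqrt x$. So (A.8) holds and $\eta\asymp\Lambda^{-1}\log(e\Lambda/n)$.

In each case $\eta+\Lambda^{-s}\gtrsim\delta$.

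**The term $\tau$ in (N2).** Only $s\ge1$ remains. Use binary noise with $j=0$ and $\ell=n+1$. Take $g=1$ if $s>1$. If $s=1$, take $g$ maximal with $gN_{g-1}\le\ell$, so that $g\asymp\log en$. In both cases $\mathsf P_0=\mathsf P_1$ and $\eta\asymp\tau$. ∎

## B Auxiliary Lemmas

The first lemma collects the published results we use.

**Lemma 1.**

(a) [22] *For every $\epsilon>0$, the unit ball of $B^\alpha_{2,q}([0,1]^d)$ is covered by at most $\exp(C\epsilon^{-1/s})$ balls of radius $\epsilon$ in $L_2$.*

(b) [23] *On that ball, $\|(N_j^s\|f-P_jf\|)_{j\ge0}\|_{\ell_q}\le C$.*

(c) [24] *There are $L_2(\mathbb R^d)$-orthonormal $C^r$ functions $\psi_{j,k}$, $j\ge0$, $1\le k\le N_j$, supported in $(0,1)^d$, with disjoint supports for fixed $j$ and $\|\psi_{j,k}\|_\infty\le CN_j^{1/2}$. They satisfy*
$$\Big\|\sum x_{j,k}\psi_{j,k}\Big\|_{B^\alpha_{2,q}(\mathbb R^d)}\le C\big\|(N_j^s\|x_{j,\cdot}\|_{\ell_2})_j\big\|_{\ell_q}.$$
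*(Take one smooth Daubechies wavelet of level $j+j_0$ inside each dyadic cube of level $j$, with $j_0$ fixed.)*

(d) [25] *For $0<\alpha'<1/2$, extension by zero is bounded from $B^{\alpha'}_{2,\infty}([0,1]^d)$ to $B^{\alpha'}_{2,\infty}(\mathbb R^d)$.*

(e) [26, Theorems 2.2 and 2.3] *Let $H_\gamma$ be the reproducing kernel Hilbert space of $k_\gamma$. For bounded $f\in L_2(\mathbb R^d)$, and hence by density for all $f\in L_2(\mathbb R^d)$,*
$$\|f-L_Kf\|_{L_2}\le C\omega_r(f,\gamma),\qquad\|L_Kf\|_{H_\gamma}\le C\gamma^{-d/2}\|f\|_{L_2}.$$

(f) [27] *For Gaussian $\mu$, the eigenvalues of $k_\gamma$ can be indexed by $\mathbf k\in\mathbb N_0^d$ so that the one with index $\mathbf k$ is at most $(1+\beta\gamma)^{-|\mathbf k|_1}$.*

(g) [28] *A family of classifiers with $W$ real parameters, evaluated by $t$ arithmetic operations and comparisons, has VC dimension $O(Wt)$.*

The binary entropy of $1/20$ is less than $0.3$, so
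$$\#\{b\in\{0,1\}^k:|b|_1\le k/20\}\le2^{0.3k}.\tag{B.1}$$

**Lemma 2.** *Let $\epsilon\in(0,1]$, in either setting.*

*(a) $\mathcal F$ has an $\epsilon$-cover by at most $\exp(C\epsilon^{-1/s})$ of its points.*

*(b) There is $\mathcal G_\epsilon\subset\mathcal H$, with $\log|\mathcal G_\epsilon|\le\exp(C\epsilon^{-1/s})$, that approximates each member of $\mathcal H$ within $3\epsilon^\lambda$ on $\mathcal F$.*

*(c) For each $k=N_j$, some $k$-dimensional space contains at least $2^{0.7k}$ points of $\mathcal F$ at mutual distances at least $ck^{-s}$.*

*Proof.* (a) On the cube, use Lemma 1(a). On $\mathbb R^d$, let $u_\Delta$ be the maximum of the density on the lattice unit cube $\Delta$. Cover the restrictions to $\Delta$ at radius $\epsilon u_\Delta^{-1/4}$. The product cover has squared radius at most $\epsilon^2\sum u_\Delta^{1/2}$ and logarithmic size at most $C\epsilon^{-1/s}\sum u_\Delta^{1/(4s)}$. Both series converge. Moving the centers into $\mathcal F$ at most doubles the radius, and we rescale $\epsilon$.

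(b) Classify $F\in\mathcal H$ by the integers $\lfloor F/\epsilon^\lambda\rfloor$ at the points of the cover, and keep one member of each class.

(c) By (B.1), greedy selection gives at least $2^{0.7k}$ words $b\in\{0,1\}^k$ at mutual Hamming distances at least $k/20$. Use the functions $ck^{-s-1/2}\sum_lb_l\psi_{j,l}$. ∎

**Lemma 3.** *For $\epsilon\in(0,1]$, there are $\gamma$ and $d_1\le C\epsilon^{-C}$ such that $\|f-\sum_{i\le d_1}(\Phi f)_i\phi_i\|\le\epsilon$ on $\mathcal F$.*

*Proof.* Put $\alpha'=\min(\alpha,1/4)$ and $\gamma=c\epsilon^{1/\alpha'}$. By Lemma 1(d) and (e), $\|f-L_Kf\|\le C\gamma^{\alpha'}\le\epsilon/2$.

The eigenvalues $\lambda_i$ of $k_\gamma$ are the squared singular values of the map $H_\gamma\to L_2(\mu)$. Lebesgue measure on the cube is at most a constant times the Gaussian measure. Lemma 1(f) and the min-max principle therefore give $\lambda_{p^d+1}\le C(1+\beta\gamma)^{-p}$ in both settings.

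With $d_1=p^d$, projecting $L_Kf$ causes an error of at most $C\gamma^{-d/2}(1+\beta\gamma)^{-p/2}$. This is at most $\epsilon/2$ for $p=\lceil C\gamma^{-1}\log(e/\gamma)\rceil$. ∎

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be i.i.d. real variables with mean $x$ and variance at most $v$. Let $p$ be a positive integer with $2e|x|\le p\le n$. Let $S_k$ be the average of $\prod_{l\in L}Y_l$ over all $k$-subsets $L$, and put $T=\sum_{k=0}^p\mathrm i^kS_k/k!$. Then*
$$|ET-e^{\mathrm ix}|\le2^{-p},\qquad E|T|^2\le4\Big(1+\frac{e^4v}{np}\Big)^p.$$

*Proof.* Put $E_k=\sum_{l\le k}(\mathrm ix)^l/l!$. Taylor's theorem gives $|E_k-e^{\mathrm ix}|\le(e|x|/(k+1))^{k+1}$. Since $ET=E_p$, the first claim follows.

Define $\widetilde S_j$ in the same way as $S_j$, from the variables $Y_l-x$. Then $S_k=\sum_j\binom kjx^{k-j}\widetilde S_j$, so
$$T=\sum_{j=0}^p\mathrm i^jE_{p-j}\widetilde S_j/j!.$$
The $\widetilde S_j$ are orthogonal, with $E\widetilde S_j^2\le v^j/\binom nj$. We have $|E_{p-j}|\le2$ for $j\le p/2$, and $|E_{p-j}|\le e^{|x|}\le e^j$ otherwise.

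Finally, $j!\binom Nj\ge(N!)^{j/N}\ge(N/e)^j$ for $j\le N$. Using this with $N=n$ and then with $N=p$,
$$E|T|^2\le4\sum_{j\le p}\frac{(e^3v/n)^j}{j!}\le4\sum_{j\le p}\binom pj\Big(\frac{e^4v}{np}\Big)^j.\qquad∎$$

Call two finitely supported probability measures on a Euclidean space a *$(p,\eta)$-pair* if they agree on all polynomials of degree less than $p$ and their supports are at distance at least $\eta$. Here $p$ need not be an integer.

**Lemma 5.** *Let $k\in\mathbb N$.*

*(a) There are laws $\kappa_0,\kappa_1$ on $\{0,1\}^k$ that have equal marginals on every set of fewer than $k/20$ coordinates, and whose supports are at Hamming distance at least $k/20$.*

*(b) Given $(p,\eta)$-pairs on $k$ mutually orthogonal spaces, there is a $(pk/20,\eta\sqrt{k/20})$-pair on their sum. Each of its support points is a sum of one support point from each given pair.*

*Proof.* (a) This is the standard coset construction. For $k\le20$, use point masses at the two constant words. Otherwise take a uniformly random $\lceil k/2\rceil\times k$ matrix over $\mathbb F_2$. By (B.1), it annihilates some nonzero word of weight less than $k/20$ with probability at most $2^{0.3k-k/2}<1$. Fix a matrix that annihilates none.

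Any set of fewer than $k/20$ columns is then independent. So the uniform law on any coset of the row space has uniform marginals on such sets. Since $2^{\lceil k/2\rceil+0.3k}<2^k$, some word is at distance at least $k/20$ from the row space. Use the row space and the coset of this word.

(b) Let $(\pi_0^l,\pi_1^l)$, $l\le k$, be the given pairs. To define $\pi_a$, draw $b\sim\kappa_a$, and then draw the $l$-th component from $\pi^l_{b_l}$, independently over $l$. The separation follows from (a).

A monomial of degree less than $pk/20$ has degree at least $p$ in fewer than $k/20$ components. Its conditional expectation given $b$ depends only on the bits of those components. By (a), its expectation is the same for $a=0$ and $a=1$. ∎

**Lemma 6.** *Let $j\ge0$ and $g\ge1$ be integers, with $g=1$ unless $s=1$, and let $\ell\ge gN_{j+g-1}$. There is an $(\ell,\,cg^\theta N_j^{1-s}/\ell)$-pair supported on functions $f\in\mathcal F$ with $\|f\|_\infty\le\sigma N_j^{-s}/e$.*

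*Proof.* Condition a $\operatorname{Binomial}(p,1/2)$ variable to be even or odd, and multiply it by $a/p$. Since $p$-th differences annihilate polynomials of degree less than $p$, this gives a $(p,a/p)$-pair on $[0,a]$.

For each level $l\in\{j,\dots,j+g-1\}$, use this pair for the coefficient of each $\psi_{l,k}$, with
$$a=c_0g^{-1/q}N_l^{-s-1/2},\qquad p=\Big\lceil\frac{400\ell}{gN_l}\Big\rceil\le\frac{401\ell}{gN_l}.$$
Apply Lemma 5(b) to the $N_l$ coefficients. Since $N_l^{1-s}=N_j^{1-s}$, this gives a $(20\ell/g,\,cg^{1-1/q}N_j^{1-s}/\ell)$-pair at each level. A second application, to the $g$ levels, gives the stated pair.

By Lemma 1(c), its support points have Besov norm at most $Cc_0$ and sup norm at most $Cc_0\sum_{l\ge j}N_l^{-s}\le C'c_0N_j^{-s}$. A small $c_0$ gives both required bounds. ∎
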